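\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\epsilon}
\newcommand{\ravg}{\rho_{\mathrm{avg}}}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\DB}{D_{\mathrm{B}}}
\newcommand{\Good}{\mathrm{Good}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
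\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Non-iid quantum learning: a black-box reduction to identical copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning the average $\ravg$ of unknown $d$-dimensional states $\rho_1,\dots,\rho_T$ from one copy of each. De Palma, Fanizza, Mowry and O'Donnell showed that \emph{certifying} $\ravg$ takes $O(d/\eps^2)$ sources, as it does with identical copies. They asked whether optimal tomography algorithms can also be adapted to this model.

We show that every iid learner can be adapted, at an additive cost close to that of certification. Let $\cC$ be any class of states, and measure error in Bures distance or in any seminorm dominated by trace distance. If some collective measurement learns the states of $\cC$ to error $\eps$ from $n$ identical copies, then any $\ravg\in\cC$ can be learned to error $4\eps$ from $O(n)+\widetilde O(d/\eps^2)$ sources.

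The reduction applies more generally to \emph{$\eps$-separated} tasks, which include linear optimization and testing with a witness. For tasks separated in trace distance it uses
\[
O(n)+\widetilde O\bigl(\sqrt{n\min\{n,d\}}/\eps+1/\eps^2\bigr)
\]
sources. For small $\eps$ and $1/\eps^2\ll n\le d/\eps^2$, we show that this is the worst-case cost over such tasks, up to factors polylogarithmic in $nd/\eps$. Our results concern the number of copies; the reduction is not computationally efficient. One of its ingredients is a logarithmic Efron--Stein inequality for non-identical product states.
\end{abstract}

\section{Introduction}

In \emph{quantum state learning}, an algorithm measures copies of an unknown state $\rho$ and reports some classical information about it. This may be the whole density matrix, the expectations of a family of observables, or the hypothesis in a model class that fits $\rho$ best. For many such problems the best algorithms measure all their copies jointly, and their analyses depend on the input being exactly $\rho^{\otimes n}$. For others, the optimal number of copies is still unknown.

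\paragraph{Non-identical sources.}
Suppose the preparations are independent but may differ, so that the input is $\rho_1\otimes\dots\otimes\rho_T$. The natural object to learn is then $\ravg=\frac1T\sum_i\rho_i$, which predicts the average of any observable over the run. Garg, Pabbaraju, Shiragur and Valiant~\cite{GPSV23} studied testing in the classical version of this model. De Palma, Fanizza, Mowry and O'Donnell~\cite{DFMO25} did so in the quantum version.

\paragraph{More on the model.}
We have one copy of each source, and the sources need not resemble one another. An obvious strategy is to hand $n$ randomly chosen systems to an iid algorithm. By the birthday bound this works when $T\gg n^2$.

For $T$ proportional to $n$, however, an algorithm can see the difference. Let the sources be computational basis states, each occurring $T/d$ times. Compared with iid sampling, the number of collisions among $n$ measured systems is too small by about $n^2/2T$, while its standard deviation is of order $n/\sqrt d$. An algorithm that is correct on all iid inputs may do anything once it notices this.

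\paragraph{Prior work on testing.}
Two results frame the problem.\footnote{As in~\cite{DFMO25}, ``whp'' means with probability at least $.99$. A hypothesis $a\gg b$ means $a\ge Cb$ for a sufficiently large universal constant $C$. The notation $\widetilde O$ hides factors polylogarithmic in $nd/\eps$. Logarithms are natural, $d\ge2$, and $0<\eps\le1$.}

\begin{theorem}[\cite{GPSV23}]
With one sample from each of $T$ distributions on $[d]$, testing uniformity of their average to constant accuracy requires $T=\Omega(d)$.
\end{theorem}

\begin{theorem}[\cite{DFMO25}]
For any known state $\sigma$, one copy of each of $T\gg d/\eps^2$ sources suffices to distinguish $\ravg=\sigma$ from $\Dtr(\ravg,\sigma)>\eps$ whp.
\end{theorem}

The first bound is quadratically worse than the iid one, while the second matches the iid optimum. The proof of the second relies on the test statistic being a sum of two-body observables. Optimal learning algorithms have no evident structure of this kind, and~\cite{DFMO25} leaves open whether tomography can keep its iid rate. Behind this lies a broader question: \emph{how much can the iid assumption be worth to a learner, over all learning problems?}

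\section{Our results and methods}

Throughout, we write $\ell=\log(Td)$.

\subsection{Warmup: learning any class in any seminorm}

\begin{theorem}\label{thm:norm}
(In Section~\ref{sec:main}.) Let $\cC$ be any set of $d$-dimensional states of rank at most $r$. Let $\dist$ be the Bures distance, or let it be induced by a seminorm and satisfy $\dist\le\Dtr$. Suppose that for every $\rho\in\cC$, some fixed measurement on $\rho^{\otimes n}$ outputs a state within distance $\eps$ of $\rho$ whp.

Then there is a measurement on $\rho_1\otimes\dots\otimes\rho_T$ that, whenever $\ravg\in\cC$, outputs a state within distance $4\eps$ of $\ravg$ whp, provided
\[
T\gg n+\frac{r\ell^3}{\eps^2}.
\]
In the seminorm case, $T\gg n\ell^{3/2}/\eps+\ell^3/\eps^2$ also suffices.
\end{theorem}

The class need not be convex, and the individual sources need not belong to it. Nothing is assumed about the learner's behavior on other inputs. Here are three consequences.

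\begin{itemize}
\item Rank-$r$ tomography in trace or Bures distance takes $O(rd/\eps^2)$ identical copies~\cite{OW16,PSTW25}. The same rate therefore holds for $\ravg$ whenever $\log^3(d/\eps)=O(d)$. This answers the question of~\cite{DFMO25} in that range.
\item Shadow tomography of a family $\mathcal O$ of effects is learning in the seminorm $\sup_{O\in\mathcal O}|\Tr[O\,\cdot\,]|$. Whatever the iid complexity $n$ of a given family may be, $O(n)+\widetilde O(d/\eps^2)$ sources suffice for error $O(\eps)$.
\item Suppose a class of $m$-qubit states is learnable to constant trace distance from $n$ copies. Then $n\cdot O(m+\log n)^{3/2}+O(m+\log n)^3$ sources suffice, with four times the error. The birthday argument needs $n^2$.
\end{itemize}

\subsection{Our most general result}

The proof uses only one feature of learning: a correct answer can be used to refute an incorrect one.

\begin{definition}\label{def:task}
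A \emph{task} consists of a set $\cC$ of $d$-dimensional states, a finite set $H$ of answers, and disjoint sets $\Good(\rho),\Bad(\rho)\subseteq H$ for each $\rho\in\cC$. For $h,h'\in H$, put
\begin{align*}
\cK_h&=\conv\{\rho\in\cC:h\in\Good(\rho)\},\\
\cL_{h,h'}&=\conv\{\rho\in\cC:h\in\Bad(\rho),\ h'\in\Good(\rho)\}.
\end{align*}
The task is \emph{$\eps$-separated} in a given metric if, for all $h,h'$, every state of $\cK_h$ is at distance at least $\eps$ from every state of $\cL_{h,h'}$.
\end{definition}

Separation in trace distance implies separation in Bures distance. There are three basic examples.

\begin{enumerate}
\item \emph{Estimation.} Take $\dist$ as in Theorem~\ref{thm:norm}. Call a state $h$ good if $\dist(h,\rho)\le a$, and bad if $\dist(h,\rho)>3a+\eps$. Balls are convex, so $\cK_h$ and $\cL_{h,h'}$ lie within distance $a$ of $h$ and $h'$ respectively. If $\cL_{h,h'}$ is nonempty, then $\dist(h,h')>2a+\eps$. Hence the task is $\eps$-separated in Bures distance, and in the seminorm case also in trace distance.
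\item \emph{Linear optimization.} Given effects $O_h$, we seek to maximize $\Tr[\rho O_h]$. Call $h$ good if it is within $a$ of optimal, and bad if it is not within $2a+\eps$. The expectation of $O_{h'}-O_h$ is at most $a$ on $\cK_h$ and exceeds $a+\eps$ on $\cL_{h,h'}$. This gives separation $\eps/2$ in trace distance. Agnostic tomography with pure hypotheses is of this form.
\item \emph{Testing with a witness.} Let $\cP\subseteq\cC$ be convex. The answers are ``accept'' and finitely many effects $O$. For $\rho\in\cP$, ``accept'' is good and every other answer is bad. For $\rho\in\cC\setminus\cP$, ``accept'' is bad, and $O$ is good if $\Tr[\rho O]\ge\sup_{\sigma\in\cP}\Tr[\sigma O]+\eps$. The witness itself shows that the task is $\eps$-separated in trace distance.
\end{enumerate}

We measure the \emph{heterogeneity} of the sources by their average $\chi^2$-divergence from $\rho=\ravg$:
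\begin{equation}\label{eq:kappa}
\kappa_0=\avg_i\Tr\bigl[(\rho_i-\rho)\rho^{-1/2}(\rho_i-\rho)\rho^{-1/2}\bigr],
\end{equation}
with inverses taken on the support. It is zero for identical sources and is always less than the rank of $\rho$ (Fact~\ref{fact:gram}).

We also allow a few systems to misbehave. An \emph{$s$-faulty input} is a state $\tau_J\otimes\bigotimes_{i\notin J}\rho_i$, where $J$ is an unknown set of at most $s$ positions and $\tau_J$ is an arbitrary, possibly entangled, state. The target remains the average of $\rho_1,\dots,\rho_T$.

\begin{theorem}\label{thm:main}
(In Section~\ref{sec:main}.) Consider a task that is $\eps$-separated in Bures distance. Suppose a measurement on $n\ge1$ identical copies outputs a good answer with probability at least $p>0$, for every $\rho\in\cC$. Fix $\kappa\ge0$ and an integer $s\ge0$, and assume
\begin{equation}\label{eq:T}
T\gg n+\frac{\sqrt{n\kappa\ell^3}}{\eps}+\frac{\ell^3}{\eps^2}\Bigl(\log\frac2p+s\ell\Bigr).
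\end{equation}
Then there is a measurement on $T$ systems that whp outputs an answer outside $\Bad(\ravg)$, on every $s$-faulty input with $\ravg\in\cC$ and $\kappa_0\le\kappa$.

If the task is $\eps$-separated in trace distance, one may instead put $\kappa=n$ in~\eqref{eq:T} and make no assumption on $\kappa_0$.
\end{theorem}

The dependence on $p$ gives a strong converse for the iid problem itself.

\begin{corollary}\label{cor:converse}
For a task that is $\eps$-separated in Bures distance, let $n^*<\infty$ be the least number of identical copies from which one can avoid bad answers whp. If $n^*\gg n\ge1$, then the worst-case probability that an $n$-copy measurement outputs a good answer is at most $2\exp\bigl(-\Omega(\eps^2n^*/\log^3(n^*d))\bigr)$.
\end{corollary}

\subsection{A matching lower bound}

The middle term of~\eqref{eq:T} is necessary in the worst case, even for commuting states.

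\begin{theorem}\label{thm:lower}
(In Appendix~\ref{sec:lower}.) Let $\eps$ be at most a small universal constant, and let $1/\eps^2\ll n\le d/\eps^2$. There is a task on diagonal $d$-dimensional states, $\eps$-separated in trace distance, with the following properties. A good answer can be found whp from $O(n)$ identical copies. Avoiding bad answers whp from one copy of each of $T$ sources requires
\[
T=\Omega\bigl(\sqrt{n\min\{n,d\}}/\eps\bigr).
\]
\end{theorem}

\paragraph{Why does the quantum setting fare better?}
Consider tasks that are $\eps$-separated in trace distance, with $\eps$ small and $n\gg1/\eps^2$. Up to polylogarithmic factors, Theorems~\ref{thm:main} and~\ref{thm:lower} give the following worst-case overheads $T/n$:
\begin{center}
\begin{tabular}{c|ccc}
iid cost & $n\le d$ & $d\le n\le d/\eps^2$ & $n\ge d/\eps^2$\\ \hline
overhead & $1/\eps$ & $\sqrt{d/(n\eps^2)}$ & $1$
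\end{tabular}
\end{center}
The overhead ends at $n\approx d/\eps^2$ in both the classical and the quantum setting. Classically, that many samples already suffice to learn the entire distribution, so the last column has no content. Quantum learning complexities continue up to $d^2/\eps^2$, and this whole range lies in the last column.

\subsection{A technical tool: a logarithmic Efron--Stein inequality}

The reduction starts by running the iid learner on a random subsample, after adding a little noise. We show that good answers then retain a weight which may be exponentially small, but whose exponent we control. Classically, we could now rerun the learner many times on the same data, and select an answer from the resulting list that no other answer refutes.

With quantum data, producing even one answer may destroy the copies, so the list is never available. We instead encode the event ``$h$ is proposed and no proposal refutes it'' in a positive operator $c_h$, and normalize these operators into a measurement.

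The danger is that normalization disturbs the state so much that a bad answer survives. In Section~\ref{sec:select} we bound the expected number of disturbed, unmeasured systems by
\[
\sum_{i\in S}\bigl\la\log(C_S+t)-\log(C_{S\setminus i}+t)\bigr\ra .
\]
Here $C_S$ is $\sum_hc_h$ averaged over placements in a set $S$ of systems, and $t$ is the smallest weight that we need to amplify. When $|S|$ is random, this leave-one-out sum telescopes to $O(\log(1/t))$. The bound holds for arbitrary operators $c_h$, which is why the learner needs no locality.

\section{Related work}

\paragraph{Learning with non-iid sources.}
The best earlier bounds that we know for tomography of $\ravg$ use single-copy measurements. They are $O(d^3/\eps^2)$, noted in~\cite{DFMO25}, and $\widetilde O(dr^2/\eps^2)$, due to Zambrano~\cite{Zam26}. The latter also allows adaptive sources, which we do not. Fanizza, Quek and Rosati~\cite{FQR24} extend a particular shadow tomography algorithm to non-identical product states. Fawzi, Kueng, Markham and Oufkir~\cite{FKMO24} give black-box reductions for arbitrarily correlated sources. Their target is the conditional state of a held-out system, and their overhead for general collective measurements is polynomial in $d$.

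\paragraph{Permutation mixtures.}
Han and Niles-Weed~\cite{HNW24} bound the $\chi^2$-divergence between shuffled independent samples and their iid counterpart. Our Lemma~\ref{lem:transfer} applies their method, based on Wick's formula and elementary symmetric polynomials, to a quantum Gram matrix. On its own, it transfers only algorithms whose failure probability is already very small.

\paragraph{Selecting among hypotheses.}
Estimation by pairwise tests between convex sets goes back to Le Cam and Birg\'e~\cite{Bir83}. Using a black-box learner to produce a list and then selecting from it is a familiar classical method; see, for example,~\cite{HKLM22}. Quantum selection from an explicitly given list was studied by B\u{a}descu and O'Donnell~\cite{BO24}. Our Lemma~\ref{lem:or} is a relative of the quantum OR lemma~\cite{HLM17}. The integral formula by which we normalize operators is a truncated version of the decoder of Beigi and Tomamichel~\cite{BT24}.

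\paragraph{Excitations and blurring.}
Chen, O'Donnell, Pelecanos and Wright~\cite{COPW26} measure the damage done by a measurement by counting excitations, following Pickl~\cite{Pic11}. They show that this is dual to the quantum Efron--Stein decomposition of~\cite{DFMO25}. We use the same count. Their measurements are functions of averaged one-body observables on identical copies, whereas ours are built from an arbitrary collective measurement. The idea that symmetrization and noise turn overlap with an iid state into domination comes from Lami's blurring lemma~\cite{Lam25}. Low-degree approximations of projectors are also used to prove strong converses in~\cite{BT26}. We prove the quantitative statement that we need in Lemma~\ref{lem:blur}.

\section{Future directions, and paper outline}

Our reduction says nothing about testers that supply no witness, and so it does not subsume the certification theorem of~\cite{DFMO25}. A general reduction for tolerant testing would be very interesting. The lower bound is a worst case over separated tasks; we do not know whether any overhead beyond logarithmic factors is needed for seminorm estimation over a convex class. Finally, we have not optimized the logarithms, and we do not know when the reduction can be made efficient.

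\subsection*{Outline of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:select} constructs the normalized measurement and bounds its disturbance. Section~\ref{sec:learner} analyzes an iid learner run on non-identical sources. Section~\ref{sec:main} combines these to prove the upper bounds. Appendix~\ref{sec:lower} contains the classical lower bound.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
An \emph{effect} is an operator $0\le A\le I$. For a family $(A_h)$ and a set $B$ of answers, $A_B=\sum_{h\in B}A_h$. Identity operators and identity tensor factors are often omitted. From now on $\rho=\ravg$.
\end{notation}

\subsection{Quantum distances and divergences}

We write $\Dtr(\sigma,\tau)=\frac12\|\sigma-\tau\|_1$ and $\DB(\sigma,\tau)^2=2-2\|\sqrt\sigma\sqrt\tau\|_1$.

\begin{fact}[see \cite{Wat18}]\label{fact:dist}
Both $\Dtr$ and $\DB$ are metrics, and $\Dtr\le\DB$. The functions $\Dtr$ and $\DB^2$ are jointly convex. Moreover,
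\[
2-\DB(\sigma,\tau)^2=\inf_{W>0}\bigl(\Tr[\sigma W]+\Tr[\tau W^{-1}]\bigr).
\]
\end{fact}

For Hermitian $X,Y$ supported on the support of $\rho$, let $\la X,Y\ra_\rho=\Tr[X\rho^{-1/2}Y\rho^{-1/2}]$. In an eigenbasis of $\rho$ with eigenvalues $q_a$, the Bures $\chi^2$ inequality (see~\cite[Sec.~5.1]{DFMO25}) and AM--GM give, for states $\sigma$ with such support,
\begin{equation}\label{eq:chi}
\DB(\sigma,\rho)^2\le\sum_{a,b}\frac{2|(\sigma-\rho)_{ab}|^2}{q_a+q_b}\le\|\sigma-\rho\|_\rho^2 .
\end{equation}

\begin{fact}\label{fact:gram}
Let $\Gamma_{ij}=\la\rho_i-\rho,\rho_j-\rho\ra_\rho=\la\rho_i,\rho_j\ra_\rho-1$. Then $\Gamma$ has zero row sums, $0\le\Gamma\le T\cdot I$, and $\Tr\Gamma=T\kappa_0$. Also $\kappa_0\le\min\{T,\operatorname{rank}\rho-1\}$.
\end{fact}

\begin{proof}
The matrix $\la\rho_i,\rho_j\ra_\rho/T$ is symmetric, has nonnegative entries, and has row sums one. Its norm is therefore at most one. This proves the claims about $\Gamma$, and $\kappa_0\le T$. Since $\rho_i\le I$, we have $\|\rho_i\|_\rho^2\le\Tr[\rho_i\rho^{-1}]$, whose average is $\operatorname{rank}\rho$.
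\end{proof}

\subsection{Sampling the sources}

\begin{notation}
For a uniformly random injection $\iota:[m]\to[T]$, let
\[
\varrho_m=\E_\iota\bigl[\rho_{\iota(1)}\otimes\dots\otimes\rho_{\iota(m)}\bigr].
\]
We call its tensor factors \emph{slots}. For $E\subseteq[m]$, the state $\varrho_m^E$ is obtained by replacing each slot in $E$ with $I/d$.
\end{notation}

Removing a small random subsample hardly changes the average.

\begin{lemma}\label{lem:rest}
Remove $m\le T/2$ uniformly random sources, and let $\rho'$ be the average of the others. Then $\Dtr(\rho',\rho)\le m/T$. If $m\kappa_0\le\eps^2T^2/512$, then
\[
\Pr[\DB(\rho',\rho)>\eps/4]\le8Te^{-\eps^2T/1024}.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\rho$ is a mixture giving weight $1-m/T$ to $\rho'$.

For the second, let $f(\xi)=(\xi^\top\Gamma\xi/T)^{1/2}$. By Fact~\ref{fact:gram}, $f$ is convex and $1$-Lipschitz. If $\xi$ is the indicator of the removed set, \eqref{eq:chi} gives $\DB(\rho',\rho)\le2f(\xi)/\sqrt T$.

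Now let the $\xi_i$ be independent Bernoulli variables with mean $m/T$. Then $\E f^2\le m\kappa_0/T$, so a median of $f$ is at most $\eps\sqrt T/16$. Talagrand's inequality~\cite[Cor.~4.10]{Led01} says that a convex $1$-Lipschitz function of independent $[0,1]$ variables deviates from its median by $x$ with probability at most $4e^{-x^2/4}$. Hence $\Pr[f>\eps\sqrt T/8]\le4e^{-\eps^2T/1024}$. Finally, condition on $\sum_i\xi_i=m$. This is the most likely value of the sum, so it has probability at least $1/(T+1)$.
\end{proof}

\subsection{A soft projector onto the kernel}

For $A\ge0$ and $\theta>0$, define the effect
\[
\Phi_\theta(A)=\theta(A+\theta)^{-1}.
\]
As a function of $A$, it is operator convex and reverses the operator order. For $\gamma>0$, scalar inequalities give
\begin{equation}\label{eq:phi}
I-\Phi_\theta(A)\le A/\theta,\qquad\Phi_\theta(A)\le\mathbf 1[A<\gamma]+\theta/\gamma .
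\end{equation}

\begin{lemma}\label{lem:or}
Let $(A_h)$ be a POVM on one register, and let $R_h$ be effects on another. Let $0<\theta\le1$, and suppose a state $\zeta$ satisfies $\Tr[\zeta R_h]\ge1-\theta$ for all $h$ in a set $G$. Then for every state $\omega$,
\[
\Tr\Bigl[(\omega\otimes\zeta)\,\Phi_\theta\Bigl(\sum_hA_h\otimes R_h\Bigr)\Bigr]\le3\Tr[\omega\,\Phi_\theta(A_G)].
\]
\end{lemma}

\begin{proof}
Dropping the terms with $h\notin G$ can only increase the left side. The remaining sum is $B=A_G-W$, where $W=\sum_{h\in G}A_h\otimes(I-R_h)$ is an effect.

Let $v$ be a tensor product of purifications of $\omega$ and $\zeta$, and put $w=(A_G+\theta)^{-1}v$. The second factor of $w$ still purifies $\zeta$. Thus $\|Ww\|^2\le\la w,Ww\ra\le\theta\la w,A_Gw\ra$. Since $v=(B+\theta)w+Ww$,
\begin{align*}
\la v,(B+\theta)^{-1}v\ra
&\le\la w,(B+\theta)w\ra+2\la w,Ww\ra+\|Ww\|^2/\theta\\
&\le(2+\theta)\la w,(A_G+\theta)w\ra=(2+\theta)\la v,(A_G+\theta)^{-1}v\ra .
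\end{align*}
Multiplying by $\theta$ completes the proof.
\end{proof}

\section{Selecting a rare outcome}\label{sec:select}

In this section, $(c_h)_{h\in H}$ are positive semidefinite operators on $N$ slots with $c=\sum_hc_h\le I$. They describe a measurement that may almost always fail to return an answer.

\begin{theorem}\label{thm:select}
Let $0<t\le1/2$, $k=\lceil10^5\log(1/t)\rceil$, and $T\ge8N$. There is a measurement on $T$ systems, with outcomes in $H\cup\{\bot\}$, such that for every $s$-faulty input and every $B\subseteq H$,
\begin{align}
\Pr[\bot]&\le(Td)^s\max_{|E|\le s}\Tr[\varrho_N^E\,\Phi_t(c)],\label{eq:complete}\\
\Pr[\text{outcome in }B]&\le.001+3(Td)^{3(k+s)}\max_{|E|\le k+s}\Tr[\varrho_N^E\,c_B].\label{eq:sound}
\end{align}
\end{theorem}

\subsection{The measurement}

For an injection $\iota:[N]\to[T]$, let $c_h^\iota$ be $c_h$ acting on the systems $\iota(1),\dots,\iota(N)$. For $S\subseteq[T]$ with $|S|\ge N$, define
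\[
C_{h,S}=\avg_{\iota:[N]\hookrightarrow S}c_h^\iota,\qquad C_S=\sum_hC_{h,S}.
\]
The algorithm chooses $b$ uniformly from $\{4N+1,\dots,8N\}$, and then a uniformly random set $S$ of size $b$. It measures
\[
M_h=\int_t^\infty(C_S+x)^{-1}C_{h,S}(C_S+x)^{-1}\,dx,\qquad M_\bot=\Phi_t(C_S).
\]
This is a POVM, since $\sum_hM_h=C_S(C_S+t)^{-1}$.

\subsection{The logarithmic Efron--Stein inequality}

Purify the input as $v=v_J\otimes\bigotimes_{i\notin J}\psi_i$. For $i\notin J$, let $Q_i=I-|\psi_i\ra\la\psi_i|$ be the projector saying that system $i$ is \emph{excited}. For $i\in J$, put $Q_i=0$. Given $S$, write
\[
u_x=(C_S+x)^{-1}v,\qquad\mathcal N_\iota=\sum_{i\in S\setminus\operatorname{im}\iota}Q_i,\qquad
\mathcal W_S=\int_t^\infty\avg_{\iota:[N]\hookrightarrow S}\la u_x,c^\iota\mathcal N_\iota u_x\ra\,dx .
\]
Thus $\mathcal W_S$ counts the excitations left outside the placement $\iota$ that produced the answer.

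\begin{lemma}\label{lem:es}
Let $f(S)=\la v,\log(C_S+t)v\ra$. For $|S|>N$,
\[
\mathcal W_S\le\sum_{i\in S}\bigl(f(S)-f(S\setminus i)\bigr).
\]
For the algorithm's random choice of $S$, this implies $\E\mathcal W_S\le4\log(1/t)$.
\end{lemma}

\begin{proof}
Fix $x$, and abbreviate $u=u_x$, $C_i=C_{S\setminus i}$ and $u_i=(C_i+x)^{-1}v$. By the definitions,
\[
\avg_\iota c^\iota\mathcal N_\iota=\Bigl(1-\frac N{|S|}\Bigr)\sum_{i\in S}C_iQ_i,\qquad\avg_{i\in S}C_i=C_S .
\]
The projector $Q_i$ commutes with $C_i$ and annihilates $v$, so it annihilates $u_i$. Therefore
\begin{align*}
\la u,C_iQ_iu\ra=\la u-u_i,C_iQ_i(u-u_i)\ra&\le\la u-u_i,(C_i+x)(u-u_i)\ra\\
&=\la u,(C_i+x)u\ra-2\la v,u\ra+\la v,u_i\ra .
\end{align*}
The average over $i$ of the first term on the last line is $\la v,u\ra$. Summing over $i$ thus gives $\sum_i(\la v,u_i\ra-\la v,u\ra)$. The first claim follows from
\[
\int_t^\infty\bigl((C_i+x)^{-1}-(C_S+x)^{-1}\bigr)\,dx=\log(C_S+t)-\log(C_i+t).
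\]

Let $f_b$ be the average of $f(S)$ over sets of size $b$. The first claim gives $0\le\E[\mathcal W_S\mid b]\le b(f_b-f_{b-1})$. Since $\log t\le f\le\log2$,
\[
\E\mathcal W_S\le\frac{8N}{4N}(f_{8N}-f_{4N})\le2\log(2/t)\le4\log(1/t).\qedhere
\]
\end{proof}

\subsection{Bounding the errors}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
For an injection $\iota$ and an integer $j\ge0$, define an operator on the slots by
\[
\Omega_j(\iota)=\sum_{E\subseteq[N],\,|E|\le j}I_E\otimes\bigotimes_{a\notin E}\rho_{\iota(a)}.
\]
Once $S$ is averaged out, $\iota$ is a uniform injection into $[T]$. Then $\E\Omega_j(\iota)=\sum_{|E|\le j}d^{|E|}\varrho_N^E$, and these coefficients sum to at most $((N+1)d)^j\le(Td)^j$.

By operator convexity, $M_\bot\le\avg_\iota\Phi_t(c)^\iota$. The marginal of the input on the placement $\iota$ is at most $\Omega_s(\iota)$, because every state is at most $I$. This proves~\eqref{eq:complete}.

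For~\eqref{eq:sound}, the probability in question is
\begin{equation}\label{eq:prob}
\E_S\int_t^\infty\avg_\iota\bigl\|(c_B^\iota)^{1/2}u_x\bigr\|^2\,dx .
\end{equation}
Decompose $u_x=\sum_{D\subseteq S\setminus J}u_{x,D}$ orthogonally, where $D$ is the exact set of excited systems. Let $u_x^{\mathrm{lo}}$ be the sum over $|D|\le k$, and let $u_x^{\mathrm{hi}}$ be the rest. The projector $\Pi_\iota=\mathbf 1[\mathcal N_\iota\le k/2]$ commutes with every $c_h^\iota$, and
\[
u_x=(I-\Pi_\iota)u_x+\Pi_\iota u_x^{\mathrm{hi}}+\Pi_\iota u_x^{\mathrm{lo}}.
\]
At the cost of a factor $3$, we may bound~\eqref{eq:prob} for these three vectors separately. We will use $\|u_x\|\le1/x$.

For the first vector, $I-\Pi_\iota\le2\mathcal N_\iota/k$. By Lemma~\ref{lem:es}, it contributes at most $8\log(1/t)/k\le8\cdot10^{-5}$.

For the second, a component with $|D|>k$ survives $\Pi_\iota$ only if $\iota$ covers at least half of $D$. The image of $\iota$ is a uniformly random subset of $S$ of density less than $1/4$. By Hoeffding's inequality for sampling without replacement~\cite{Hoe63}, this event has probability at most $e^{-k/8}$. The contribution is at most $e^{-k/8}/t<10^{-5}$.

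For the third, drop $\Pi_\iota$ and apply Cauchy--Schwarz to the at most $(T+1)^k$ sets $D$. In $u_{x,D}$, each system $i\notin D\cup J$ is in the state $\psi_i$. The marginal of $u_{x,D}$ on $\iota$ is therefore at most $\|u_{x,D}\|^2\,\Omega_{k+s}(\iota)$. Hence
\[
\bigl\|(c_B^\iota)^{1/2}u_x^{\mathrm{lo}}\bigr\|^2\le(T+1)^kx^{-2}\Tr[\Omega_{k+s}(\iota)c_B].
\]
Integrate and average. Since both $(T+1)^k$ and $1/t$ are at most $(Td)^k$, adding the three contributions gives~\eqref{eq:sound}.
\end{proof}

\section{Running an iid learner on non-identical sources}\label{sec:learner}

To apply Lemma~\ref{lem:or}, a lower bound on the probability of a good answer is not enough. We need the input to have very little weight on the near-kernel of the corresponding effect. We first arrange this for identical copies, and then transfer it.

\subsection{Blurring}

Let $A$ be an effect on $n$ slots. Let $\widetilde A$ be the effect obtained by first replacing each slot with $I/d$, independently with probability $1/(n+1)$. For a set $U$ of at least $n$ slots, let $A^U$ be the average of $\widetilde A$ over all placements $[n]\hookrightarrow U$. The map $A\mapsto A^U$ takes POVMs to POVMs.

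\begin{lemma}\label{lem:blur}
Suppose $\Tr[\rho^{\otimes n}A]\ge p$ and $|U|=16n$. For every integer $k\ge1$,
\[
\Tr\bigl[\rho^{\otimes16n}\,\mathbf 1[A^U<(4nd)^{-3k}]\bigr]\le4^{1-k}/p .
\]
\end{lemma}

\begin{proof}
Put $\gamma=(4nd)^{-3k}$ and $\Pi=\mathbf 1[A^U<\gamma]$. Let $q$ be the left side, and assume $q>0$. Let $\psi$ purify $\rho$, and let $Q_i=I-|\psi\ra\la\psi|$ act on the $i$th purified slot. Define
\[
\phi=q^{-1/2}\,\Pi\psi^{\otimes16n},\qquad\chi=\bigl(I\otimes\la\psi|^{\otimes15n}\bigr)\phi .
\]
The unit vector $\phi$ is permutation invariant, so
\begin{equation}\label{eq:small}
\la\chi,\widetilde A\chi\ra\le\la\phi,(\widetilde A\otimes I)\phi\ra=\la\phi,A^U\phi\ra\le\gamma .
\end{equation}
Let $\phi_w,\chi_w$ be the components with exactly $w$ excitations. Then $\chi_0=\sqrt q\,\psi^{\otimes n}$. By symmetry,
\[
\|\chi_w\|^2=\frac{\binom nw}{\binom{16n}w}\|\phi_w\|^2\le16^{-w}\|\phi_w\|^2 .
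\]

We isolate $\chi_0$ by truncated inclusion--exclusion. Write $Q_E=\prod_{i\in E}Q_i$ and $P=\sum_{E\subseteq[n],\,|E|\le k}(-1)^{|E|}Q_E$. On $\chi_w$, the operator $P$ acts as $\sum_{a\le k}(-1)^a\binom wa$. This is $1$ for $w=0$, is $0$ for $1\le w\le k$, and always has absolute value at most $2^w$. Thus
\begin{equation}\label{eq:filter}
\|P\chi-\chi_0\|\le2^{-k}.
\end{equation}

Let $\mathcal E_E$ completely depolarize the slots in $E$. It is the average of $d^{2|E|}$ Weyl conjugations, one of which is trivial, so $A\le d^{2|E|}\mathcal E_E(A)$. The definition of $\widetilde A$ gives $\mathcal E_E(A)\le e(n+1)^{|E|}\widetilde A$. Also, $Q_E$ commutes with $\mathcal E_E(A)$. For $|E|\le k$, these facts and~\eqref{eq:small} imply
\[
\|A^{1/2}Q_E\chi\|^2\le d^{2k}\la\chi,\mathcal E_E(A)\chi\ra\le e\,d^{2k}(n+1)^k\gamma .
\]
There are at most $(n+1)^k$ terms in $P$, so $\|A^{1/2}P\chi\|^2\le e\,d^{2k}(n+1)^{3k}\gamma\le4^{-k}$. Together with~\eqref{eq:filter}, this gives $\sqrt{qp}\le\|A^{1/2}\chi_0\|\le2^{1-k}$.
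\end{proof}

\subsection{Transferring unlikely events}

\begin{lemma}\label{lem:transfer}
For $m\le T/6$ and every projector $\Pi$ on $m$ slots,
\[
\Tr[\varrho_m\Pi]\le e^{3m\min\{\kappa_0,m\}/T}\,\Tr[\rho^{\otimes m}\Pi]^{1/2}.
\]
\end{lemma}

\begin{proof}
The state $\rho^{\otimes m}$ describes sampling the sources with replacement. No source repeats with probability at least $e^{-m^2/T}$, so $\varrho_m\le e^{m^2/T}\rho^{\otimes m}$. It remains to prove the bound involving $\kappa_0$.

Put $\sigma=\rho^{\otimes m}$ and $Z=\Tr[\varrho_m\sigma^{-1/2}\varrho_m\sigma^{-1/2}]$. Cauchy--Schwarz gives
\[
\Tr[\varrho_m\Pi]^2\le Z\Tr[\sigma^{1/2}\Pi\sigma^{1/2}\Pi]\le Z\Tr[\sigma\Pi].
\]
We bound $Z$ by the method of~\cite{HNW24}. For independent uniform injections $\iota,\iota'$, we have $Z=\E\prod_{a=1}^m(1+\Gamma_{\iota(a)\iota'(a)})$.

Let $g$ be a standard complex Gaussian. Independently, let $y\in\mathbb C^T$ be a circular complex Gaussian vector with covariance $\Gamma$; then $\sum_iy_i=0$ almost surely. Write $\bar e_a(y)$ for the average of $\prod_{i\in S}y_i$ over sets $S$ of size $a$. Wick's formula gives
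\[
Z=\frac1{m!}\E\bigl|\bar e_m(g+y_1,\dots,g+y_T)\bigr|^2
=\frac1{m!}\E\Bigl|\sum_{a=0}^m\binom ma g^{m-a}\bar e_a(y)\Bigr|^2
=\sum_{a=0}^m\binom ma\frac{\E|\bar e_a(y)|^2}{a!}.
\]
The last step uses that the powers $g^b$ are orthogonal, with $\E|g|^{2b}=b!$.

Let $V=\avg_i|y_i|^2$. Since $|1+w|^2\le e^{2\operatorname{Re}w+|w|^2}$, we have $|\prod_i(1+\lambda y_i)|^2\le e^{|\lambda|^2TV}$. For $a\ge1$ and $V>0$, Cauchy's coefficient estimate on the circle $|\lambda|^2=a/(TV)$ yields
\[
\binom Ta^2|\bar e_a(y)|^2\le(eTV/a)^a\le(eV)^a\binom Ta .
\]
This also holds when $V=0$. Using $\binom ma/\binom Ta\le(m/T)^a$, we obtain $Z\le\E\exp(emV/T)$.

Let $\mu_i\in[0,1]$ be the eigenvalues of $\Gamma/T$, which sum to $\kappa_0$. Because $em/T\le1/2$,
\[
Z\le\prod_i(1-em\mu_i/T)^{-1}\le\exp(2em\kappa_0/T).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:list}
Suppose $\Tr[\rho^{\otimes n}A]\ge p$, $T\ge96n$, and $\kappa\ge\min\{\kappa_0,n\}$. Let $E\subseteq[m]$, with $16n+|E|\le m\le T$. If
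\[
x\ge1+\frac{n\kappa}T+\log\frac2p\qquad\text{and}\qquad0<\theta\le2^{-|E|}e^{-4000x\ell},
\]
then $\Tr[\varrho_m^E\,\Phi_\theta(A^{[m]})]\le e^{-x}$.
\end{proposition}

\begin{proof}
A random placement avoids $E$ with probability $\prod_{a=0}^{|E|-1}(1-\frac n{m-a})\ge2^{-|E|}$. Hence $A^{[m]}\ge2^{-|E|}\avg_UA^U$, where $U$ ranges over the $16n$-element subsets of $[m]\setminus E$. By monotonicity and convexity, the quantity to be bounded is at most $\Tr[\varrho_{16n}\Phi_{2^{|E|}\theta}(A^{[16n]})]$.

Apply~\eqref{eq:phi} with $\gamma=(4nd)^{-3k}\ge e^{-3k\ell}$, followed by Lemmas~\ref{lem:transfer} and~\ref{lem:blur}. This gives the bound
\[
e^{768n\kappa/T}\,2^{1-k}p^{-1/2}+2^{|E|}\theta\,e^{3k\ell}.
\]
For $k=\lceil1200x\rceil$, each term is at most $e^{-x}/2$.
\end{proof}

\section{The general reduction}\label{sec:main}

\subsection{Deducing the other statements}

\begin{proof}[Proof of Theorem~\ref{thm:norm} from Theorem~\ref{thm:main}]
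Let $H$ be a finite $\eps/6$-net of the state space for $\dist$, and round the learner's output to $H$. Call an answer good if its error is at most $7\eps/6$, and bad if its error exceeds $4\eps$. By the first example after Definition~\ref{def:task}, this task is $\eps/2$-separated.

Apply Theorem~\ref{thm:main} with $p=.99$, $s=0$ and $\kappa=r$, and use $\sqrt{nr\ell^3}/\eps\le n+r\ell^3/\eps^2$. In the seminorm case we may instead take $\kappa=n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse} from Theorem~\ref{thm:main}]
Let $p$ be the worst-case probability of a good answer, and assume $p>0$. With $\kappa=s=0$, condition~\eqref{eq:T} must fail at $T=n^*-1$. Since $n^*\gg n$, this forces $\log(2/p)=\Omega(\eps^2n^*/\log^3(n^*d))$.
\end{proof}

\subsection{Comparing two answers}

\begin{lemma}\label{lem:duel}
Let $\dist$ be $\DB$ or $\Dtr$, and let $\cK,\cL$ be convex sets of states at distance at least $\eps$. For every $z$ there is an effect $R$ on $z$ slots with the following property.

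Form a state $\zeta$ by sampling $z$ sources without replacement from any population with average $\rho'$, and then replacing a fixed set of at most $j$ slots with $I/d$. Put $\delta=(36/\eps^2)^je^{-\eps^2z/10}$. Then
\[
\dist(\rho',\cK)\le\eps/4\implies\Tr[\zeta R]\le\delta,\qquad
\dist(\rho',\cL)\le\eps/4\implies\Tr[\zeta R]\ge1-\delta .
\]
\end{lemma}

\begin{proof}
If either set is empty, one of $R=0$ and $R=I$ works. Otherwise, let $\cK^+,\cL^+$ be their closed $\eps/4$-neighborhoods in the state space. By Fact~\ref{fact:dist}, these are compact convex sets at Bures distance at least $\eps/2$.

The expression $\Tr[\sigma W]+\Tr[\tau W^{-1}]$ is affine in $(\sigma,\tau)$ and convex in $W$. By Fact~\ref{fact:dist} and Sion's minimax theorem, a single $W>0$ makes it at most $2-\eps^2/5$ on all of $\cK^+\times\cL^+$. Rescale $W$ so that the maxima of the two terms agree. Then
\[
\max_{\sigma\in\cK^+}\Tr[\sigma W]\le1-\eps^2/10,\qquad\max_{\tau\in\cL^+}\Tr[\tau W^{-1}]\le1-\eps^2/10 .
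\]
Mixing a state with weight $\eps^2/32$ of $I/d$ moves it by at most $\eps/4$ in either metric. It follows that $\Tr[W]/d$ and $\Tr[W^{-1}]/d$ are at most $32/\eps^2$.

Let $R=\mathbf 1[W^{\otimes z}\ge1]$, so that $R\le W^{\otimes z}$ and $I-R\le(W^{-1})^{\otimes z}$. Suppose $\rho'\in\cK^+$ and $a\le j$ slots are replaced. Maclaurin's inequality, applied to the positive numbers $\Tr[\rho_iW]$ of the population, gives
\[
\Tr[\zeta R]\le(32/\eps^2)^a\,\Tr[\rho'W]^{z-a}\le\delta .
\]
The other case is the same, with $W^{-1}$ in place of $W$.
\end{proof}

\subsection{The algorithm}

We now prove Theorem~\ref{thm:main}, treating its two cases together. In the first case $\dist=\DB$ and $\kappa\ge\kappa_0$. In the second, $\dist=\Dtr$ and $\kappa=n$. Define, in order,
\begin{align*}
L&=1+n\kappa/T+\log(2/p)+s\ell, & t&=2^{-s}e^{-40000L\ell},\\
j&=\lceil10^5\log(1/t)\rceil+s, & \beta&=2^{-j}e^{-40000j\ell^2},\\
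m&=16n+j, & z&=\bigl\lceil10\eps^{-2}\bigl(j\ell+\log\tfrac1{\beta t}\bigr)\bigr\rceil .
\end{align*}
Then $L\le j=O(L\ell)$ and $z=O(L\ell^3/\eps^2)$. Hypothesis~\eqref{eq:T} gives
\begin{equation}\label{eq:room}
T\gg n,\qquad\eps^2T\gg L\ell^3 .
\end{equation}
In particular, $N=2m+z$ satisfies $8N\le T$. Also $36/\eps^2\le e^\ell$, so the error $\delta$ in Lemma~\ref{lem:duel} is at most $\beta t$.

Split the $N$ slots into registers $X,Y,Z$ of sizes $m,m,z$. Register $X$ proposes an answer, $Y$ proposes a challenger, and $Z$ compares them. Let $(A_h)$ be the iid learner's POVM, and let $\widehat A_h=A_h^{[m]}$ be its blurred version. Let $R_{h,h'}$ be the effect on $Z$ that Lemma~\ref{lem:duel} provides for $\cK_h$ and $\cL_{h,h'}$. Set
\[
V_h=\Phi_\beta\Bigl(\sum_{h'}\widehat A_{h'}\otimes R_{h,h'}\Bigr)\quad\text{on }YZ,
\qquad c_h=\widehat A_h\otimes V_h\quad\text{on }XYZ .
\]
Since $V_h\le I$, we have $c=\sum_hc_h\le I$. The algorithm is the measurement of Theorem~\ref{thm:select} for $(c_h)$ and $t$. On outcome $\bot$ it returns an arbitrary answer. None of these operators depends on the unknown sources.

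\subsection{Bounding the failure probability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $G=\Good(\rho)$ and $B=\Bad(\rho)$. Fix $E\subseteq[N]$ with $|E|\le j$. We estimate the two traces that appear in Theorem~\ref{thm:select}.

In $\varrho_N^E$, condition on the sources assigned to $X$ and $Y$, including those assigned to slots in $E$. The state becomes a product $\omega_X\otimes\omega_Y\otimes\zeta$. Here $\zeta$ has the form required by Lemma~\ref{lem:duel}, with $\rho'$ the average of the other $T-2m$ sources.

Call the assignment \emph{typical} if $\dist(\rho',\rho)\le\eps/4$. We claim that
\begin{equation}\label{eq:typical}
\Pr[\text{not typical}]\le e^{-10j\ell}.
\end{equation}
In the trace case, \eqref{eq:room} gives $\eps T\gg n$ and $\eps T\gg j$. Then $2m/T\le\eps/4$, and every assignment is typical by Lemma~\ref{lem:rest}. In the Bures case, $\kappa_0\le\min\{\kappa,T\}$ gives $2m\kappa_0\le32n\kappa+2jT\le\eps^2T^2/512$. Lemma~\ref{lem:rest} then gives~\eqref{eq:typical}, because $\eps^2T\gg j\ell$.

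\medskip\noindent\emph{Some answer is returned.}
Suppose $|E|\le s$ and the assignment is typical. If $h\in G$, then $\rho\in\cK_h$, so $\Tr[\zeta R_{h,h'}]\le\beta t$ for every $h'$. By~\eqref{eq:phi},
\[
\Tr[(\omega_Y\otimes\zeta)(I-V_h)]\le\frac1\beta\sum_{h'}\Tr[\omega_Y\widehat A_{h'}]\Tr[\zeta R_{h,h'}]\le t .
\]
Lemma~\ref{lem:or}, applied to the registers $X$ and $YZ$, now gives
\[
\Tr[(\omega_X\otimes\omega_Y\otimes\zeta)\Phi_t(c)]\le3\Tr[\omega_X\Phi_t(\widehat A_G)].
\]
The average of $\omega_X$ over all assignments is $\varrho_m^{E\cap X}$. Proposition~\ref{prop:list}, with $A=A_G$, $x=10L$ and $\theta=t$, and the bound~\eqref{eq:typical} imply $\Tr[\varrho_N^E\Phi_t(c)]\le4e^{-10L}$. By~\eqref{eq:complete},
\[
\Pr[\bot]\le4e^{s\ell-10L}\le4e^{-9}<.001 .
\]

\medskip\noindent\emph{The answer is not bad.}
Now allow $|E|\le j$, and again suppose the assignment is typical. If $h\in B$ and $h'\in G$, then $\rho\in\cL_{h,h'}$, so $\Tr[\zeta R_{h,h'}]\ge1-\beta$. Lemma~\ref{lem:or}, applied to $Y$ and $Z$, gives
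\[
\Tr[(\omega_Y\otimes\zeta)V_h]\le3\Tr[\omega_Y\Phi_\beta(\widehat A_G)].
\]
The right side does not depend on $h$, and the weights $\Tr[\omega_X\widehat A_h]$ sum to at most one. So the same quantity bounds the conditional expectation of $c_B$.

Average over assignments. Proposition~\ref{prop:list}, with $x=10j\ell$ and $\theta=\beta$, and the bound~\eqref{eq:typical} imply $\Tr[\varrho_N^Ec_B]\le4e^{-10j\ell}$. The quantity $k+s$ in~\eqref{eq:sound} equals $j$, so
\[
\Pr[\text{outcome in }B]\le.001+12e^{-7j\ell}<.002 .
\]
The total failure probability is less than $.01$.
\end{proof}

\appendix

\section{A matching classical lower bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} using uniformity testing with a witness. Diagonal states are identified with probability distributions. Put
\[
q=\min\{n,d\},\qquad\lambda=\lceil n/q\rceil,\qquad n'=\lambda q,\qquad\alpha^2=K\eps/\sqrt\lambda ,
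\]
where $K\ge1$ is a universal constant chosen below. We assume $\eps\le1/K$, so $\alpha\le1$. Note that $n\le n'\le2n$ and $\lambda\le2/\eps^2$.

Let $u$ be uniform on $[q]$. The class $\cC$ consists of $u$ and all distributions $\nu$ on $[q]$ with $\|\nu-u\|_1\ge\alpha$. We use the third example after Definition~\ref{def:task}, with $\cP=\{u\}$. The witnesses are sets $S\subseteq[q]$, and $S$ is good for $\nu$ if $\nu(S)\ge u(S)+\eps$. This task is $\eps$-separated in trace distance.

\begin{proposition}
For a sufficiently large constant $K$, a good answer can be found whp from $O(n)$ iid samples.
\end{proposition}

\begin{proof}
Draw $\operatorname{Poi}(n')$ samples from $\nu$. The counts $N_a$ of the symbols are independent, with $N_a\sim\operatorname{Poi}(\lambda+x_a)$ and $x_a=n'(\nu(a)-1/q)$. Let
\[
S=\{a:N_a\ge\lambda\},\qquad\Delta=n'\bigl(\nu(S)-u(S)\bigr)=\sum_ax_a\mathbf 1[N_a\ge\lambda].
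\]
Assume first that $\nu\ne u$. Define $g(x)=\Pr[\operatorname{Poi}(\lambda+x)\ge\lambda]$ and $\varphi(x)=x^2/(\sqrt\lambda+|x|)$.

The function $g$ is increasing, and $g'(x)=\Pr[\operatorname{Poi}(\lambda+x)=\lambda-1]$. By Stirling's formula, this is $\Omega(1/\sqrt\lambda)$ for $|x|\le\sqrt\lambda/2$. Hence $x(g(x)-g(0))\ge c_1\varphi(x)$ for a universal $c_1>0$. Now $\sum_ax_a=0$, the average of $|x_a|$ is at least $\lambda\alpha$, and $\varphi$ is convex and increasing in $|x|$. Therefore
\[
\E\Delta\ge c_1\sum_a\varphi(x_a)\ge c_1q\,\varphi(\lambda\alpha)
\ge\frac{c_1n'}2\min\{\alpha,\alpha^2\sqrt\lambda\}\ge\frac{c_1n'}2\,\eps\sqrt{K/2}.
\]
Choose $K$ so that the last expression is at least $4\eps n'$.

Next, $x^2g(x)(1-g(x))\le4\sqrt\lambda\,\varphi(x)$. This is immediate for $|x|\le\sqrt\lambda$. For larger $|x|$ it follows from Chebyshev's inequality, which gives $g(x)(1-g(x))\le(\lambda+|x|)/x^2$. Thus $\Var\Delta=O(\sqrt\lambda)\E\Delta$, and
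\[
\frac{\Var\Delta}{(\E\Delta)^2}=O\Bigl(\frac{\sqrt\lambda}{\eps n'}\Bigr)=O\Bigl(\frac1{\eps\sqrt n}\Bigr).
\]
Since $n\gg1/\eps^2$, we have $\nu(S)\ge u(S)+2\eps$ with probability at least $.999$.

With $O(1/\eps^2)$ fresh samples, estimate $\nu(S)$ to error less than $\eps$, with probability $.999$. Output $S$ if the estimate exceeds $u(S)+\eps$, and accept otherwise. Outside these failure events the answer is good, both when $\nu\ne u$ and when $\nu=u$. Finally, the Poisson sample size exceeds $2n'$ with probability at most $.001$, so we may give up in that case.
\end{proof}

The second half compares uniform sources with deterministic ones, an idea from the lower bound of~\cite{GPSV23}.

\begin{proposition}
An algorithm that avoids bad answers whp, using one sample from each of $T$ sources, requires
\[
T>\frac q{64\alpha^2}\ge\frac{\sqrt{nq}}{64K\eps}.
\]
\end{proposition}

\begin{proof}
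Suppose $T\le q/(64\alpha^2)$. When every source equals $u$, the only answer that is not bad is ``accept''. So the algorithm accepts $u^{\otimes T}$ with probability at least $.99$.

Now choose $T$ independent uniform symbols, and let each source be the point mass at its symbol. Averaged over this choice, the input is again exactly $u^{\otimes T}$. The average source, however, is the empirical distribution $\widehat\nu$ of the symbols. Put $Y=\|\widehat\nu-u\|_1$. We claim that $\Pr[Y\ge\alpha]\ge1/28$.

If $T<q/2$, then $Y\ge1\ge\alpha$ always. Otherwise, each symbol's count is binomial with variance $v=T(q-1)/q^2\ge1/4$. Its fourth central moment is at most $3v^2+v\le7v^2$, so by H\"older's inequality its mean absolute deviation is at least $\sqrt{v/7}$. Consequently
\[
\E Y\ge\frac qT\sqrt{\frac v7},\qquad\E Y^2\le\frac{q^2v}{T^2}.
\]
The Paley--Zygmund inequality gives $\Pr[Y\ge\frac12\E Y]\ge1/28$. Since $\frac12\E Y\ge\frac18\sqrt{q/T}\ge\alpha$, the claim follows.

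Whenever $Y\ge\alpha$, the average source lies in $\cC\setminus\{u\}$, and ``accept'' is bad. The algorithm must therefore fail to accept $u^{\otimes T}$ with probability at least $.99/28>.01$, a contradiction.
\end{proof}

The two propositions together prove Theorem~\ref{thm:lower}.

\end{document}
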